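# Quantum data hiding in an orthogonal product basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lupo, Wilde and Lloyd bounded the data-hiding capacity of a quantum broadcast channel from above by a regularized formula, and from below by codes that resist every separable measurement. We exhibit channels on which the upper bound is exact while codes of the second kind achieve nothing. Such a channel measures its input in a complete orthogonal product basis of two finite-dimensional systems. It then gives one factor to each receiver or, with a fixed probability, erases both. Its capacity equals the survival probability times the largest equivocation that local operations and classical communication (LOCC) must leave on a single copy. Hence every such basis that LOCC cannot distinguish perfectly hides data at a positive rate. Every rate below capacity survives sufficiently weak additional noise of any kind. For infinitely many total dimensions $d$ we construct bases whose capacity without erasure is $\log d-O(\log\log d)$, although a separable measurement reads the whole output.

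## I. Introduction

Quantum data hiding stores a message in a shared system so that its holders can read it together but cannot read it by LOCC [1]–[4]. Lupo, Wilde and Lloyd [5] made this a problem of Shannon theory. They defined the hiding capacity of a noisy broadcast channel, with security averaged over a uniform message. They proved a regularized upper bound, and a lower bound for channels that preserve the maximally mixed state. Two questions follow: *can the upper bound be reached, and how much does the method behind the lower bound lose?*

That method replaces LOCC by the larger class of separable measurements. This relaxation, or the further one to measurements with positive partial transpose, also underlies [1]–[4] and the recent schemes with orthogonal separable states [6], [7]. It is known to be strict. Bennett *et al.* [8] found a product basis, the domino basis, that LOCC cannot distinguish perfectly. Kleinmann, Kampermann and Bruß [9] showed that the error stays bounded away from zero for every such basis. These gaps are far from cryptographic, however. Childs *et al.* [10] bound the error from below by $1.9\times10^{-8}$ for the domino basis, and their bounds for larger bases decrease with the dimension. Hiding requires that the receivers learn almost nothing, even when they know the code and interact without limit.

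We show that any gap of this kind, for a complete bipartite product basis, yields data hiding, and we determine the optimal rate. The rate meets the upper bound of [5], which here needs no regularization. This gives an operational meaning to the information deficit studied in [8]. We also construct bases for which the deficit is almost all of the information. On these, passing to separable measurements loses almost the full classical capacity.

The closest precedent for our coding theorem is Winter's work on weak locking [11]. For a class of wiretap channels he bounded the locking capacity by an equivocation, and he obtained a lower bound by running an extractor backwards with a pre-shared seed. We borrow both ideas. Here no seed is available in advance, and the main work is to hide one. We do so by proving that a random public function of the basis label cannot be predicted by LOCC. This is analogous to the classical fact that random functions are two-source extractors [12]. As an auxiliary tool we adapt the direct product method of Raz [13] and Braverman *et al.* [14].

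## II. Preliminaries

All systems are finite-dimensional, and $\pi$ denotes a maximally mixed state. Logarithms are binary, except that the relative entropy $D$ is in nats. Constants $c,C>0$ may depend on the basis and other fixed parameters, but not on the block length or the measurement.

An LOCC protocol has finitely many rounds and outcomes, with no bound on either. Our estimates are uniform, so they also hold for limits of protocols. We write $\|Z\|_{\rm LOCC}=\sup_{\mathcal M}\|\mathcal M(Z)\|_1$, with the supremum over LOCC measurements. Tensoring with a separable state does not increase this norm.

Each partial transcript of a protocol has a product effect $A\otimes B$. We call $(a,b)=(A/\operatorname{Tr}A,\,B/\operatorname{Tr}B)$ its *posterior*. Expectations over posteriors refer to a maximally mixed input. The posteriors then form a martingale that starts at $(\pi,\pi)$, and each step changes only one component.

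Conversely, every finite martingale of states with these properties comes from a protocol. Indeed, Bob realizes a splitting $a=\sum_ip_ia_i$ with the Kraus operators $\sqrt{p_i}\,a_i^{1/2}a^{-1/2}$, and Charlie does likewise. In particular, any protocol can be prolonged until $a$ and $b$ are pure. In terms of final posteriors,
$$\|Z\|_{\rm LOCC}=\dim(BC)\,\sup\,\mathbb E\,\big|\operatorname{Tr}[Z(a\otimes b)]\big|.\tag{1}$$

A *product basis* is a family of rank-one projectors $\phi_x=\alpha_x\otimes\beta_x$, $x\in\mathcal X$, that are mutually orthogonal and sum to $I_{BC}$. We put $d=|\mathcal X|=d_Bd_C$ and write $|\alpha_x\rangle,|\beta_x\rangle$ for the unit vectors. Completeness gives, for every operator $Z$ on $B$,
$$\sum_x\operatorname{Tr}(Z\alpha_x)\,\beta_x=\operatorname{Tr}(Z)\,I_C.\tag{2}$$

## III. Data hiding capacity of a product basis

**Definition 1 (Bit-hiding capacity [5]).** An $(n,M,\delta,\varepsilon)$ protocol for $\mathcal N_{A\to BC}$ assigns inputs $\rho(w)$ on $A^n$ to $M$ equiprobable messages. A joint measurement must recover $w$ with average error at most $\delta$. For each LOCC measurement $\mathcal M$, some state $\sigma$ must satisfy
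$$\frac1M\sum_w\big\|\mathcal M\big(\mathcal N^{\otimes n}(\rho(w))-\sigma\big)\big\|_1\le\varepsilon.$$
The capacity $\kappa(\mathcal N)$ is the supremum of the rates $\frac1n\log M$ achievable with $\delta,\varepsilon\to0$. Requiring security against all separable measurements defines $\kappa_{\rm sep}(\mathcal N)$.

Theorem 1 of [5] states that $\kappa(\mathcal N)\le\lim_n\frac1n\kappa^{(u)}(\mathcal N^{\otimes n})$. Here $\kappa^{(u)}$ is the maximum of $I(W;BC)-I_{\rm acc,LOCC}(W;BC)$ over input ensembles with label $W$. Theorem 3 of [5] is proved as a lower bound on $\kappa_{\rm sep}$.

**Definition 2 (Product-basis channel).** Given a product basis and $q\in[0,1)$, let
$$\mathcal N_q(\rho)=(1-q)\sum_x\phi_x\rho\,\phi_x+q\operatorname{Tr}(\rho)\,|{\perp\perp}\rangle\langle{\perp\perp}|,$$
where $|{\perp}\rangle$ is an erasure flag added to each receiver's space. For $X\sim p$, let
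$$h(p)=\inf H(X|Y),\qquad h^*=\max_ph(p),$$
where $Y$ ranges over outcomes of LOCC measurements on one copy of $\phi_X$.

The function $h$ is continuous, being the infimum of an equicontinuous family. Without the flags, $\mathcal N_0$ is unital, so it belongs to the class treated in [5].

**Theorem 1.** *For every bipartite product basis and every $q\in[0,1)$,*
$$\kappa(\mathcal N_q)=\lim_{n\to\infty}\frac1n\kappa^{(u)}(\mathcal N_q^{\otimes n})=(1-q)h^*,\qquad\kappa_{\rm sep}(\mathcal N_q)=0.$$
*The capacity is positive if and only if no LOCC protocol distinguishes the basis perfectly.*

**Theorem 2.** *If $R<\kappa(\mathcal N_q)$, then every channel $\mathcal N'$ between the same spaces that is sufficiently close to $\mathcal N_q$ has $\kappa(\mathcal N')\ge R$.*

As an example take the domino basis, whose vectors are
$$|1\rangle|1\rangle,\quad|0\rangle|0\pm1\rangle,\quad|2\rangle|1\pm2\rangle,\quad|1\pm2\rangle|0\rangle,\quad|0\pm1\rangle|2\rangle,$$
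with $|i\pm j\rangle=(|i\rangle\pm|j\rangle)/\sqrt2$. It hides data at a positive rate for every $q<1$. It also does so when $\mathcal N_0$ is followed by weak depolarization of $BC$. In that case $\kappa_{\rm sep}$ is still zero, because the outputs remain diagonal in the basis.

## IV. Upper bound on the data hiding capacity

Consider any ensemble of inputs to $n$ uses, with label $W$. Let $X^n$ be the basis labels produced inside the channel. Let $T$ be the set of unerased positions, which is independent of $(W,X^n)$. Then $I(W;B^nC^n)=I(W;X_T|T)$.

At each $j\in T$, let the receivers apply an LOCC measurement with $H(X_j|Y_j)\le h^*+\epsilon$. Given $T$, the variables $W,X_T,Y_T$ form a Markov chain. Therefore
$$I(W;X_T|T)-I(W;Y_T|T)=I(W;X_T|Y_T,T)\le(1-q)\sum_jH(X_j|Y_j).$$
This proves $\kappa^{(u)}(\mathcal N_q^{\otimes n})\le n(1-q)h^*$.

All outputs are diagonal in one product basis, so any decoder can be replaced by a separable one. Security against that decoder forces $1-\delta\le1/M+\varepsilon/2$. Hence $\kappa_{\rm sep}=0$.

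If LOCC distinguishes the basis perfectly, then $h^*=0$. Otherwise the LOCC error probability for the uniform prior is bounded away from zero [9, Proposition 2]. Since $H(X|Y)$ is at least the optimal error probability, $h$ is then positive at the uniform prior. It remains to achieve the rate $(1-q)h^*$ in this case.

## V. Lower bound on the data hiding capacity

Assume $h^*>0$. We use two estimates, proved in the appendices.

**Proposition 1.** *Let $p$ have full support and let $0\le R<h(p)$. There is $c_1>0$ such that the following holds for large $n$. If $X^n\sim p^n$, any list of at most $2^{nR}$ strings produced by LOCC from $\phi_{X^n}$ contains $X^n$ with probability at most $2^{-c_1n}$.*

**Proposition 2.** *There is $c_2>0$ such that, for large $n$, a uniformly random $f:\mathcal X^n\to\{\pm1\}$ satisfies*
$$\mathbb E_f\Big\|d^{-n}\sum_{x\in\mathcal X^n}f(x)\phi_x\Big\|_{\rm LOCC}\le2^{-c_2n}.$$

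The measurement in Proposition 2 may depend on $f$. For this reason the result does not follow from Proposition 1 by ordinary privacy amplification.

### A. Proof of Theorem 1

**1) Codebooks.** Fix $p$ of full support and a small $\zeta>0$. Draw $J=\lceil2^{n[(1-q)H(p)-2\zeta]}\rceil$ words $x(i)$ independently from $p^n$. Call $(i,T)$ *good* if

- $|T|\ge(1-q-\zeta)n$;
- $1/J\le2^{3\zeta n}p^{T}(x_T(i))$;
- every other word differs from $x(i)$ in more than $2\theta n$ positions of $T$.

Except with exponentially small probability, the first condition holds and $-\log p^T(x_T(i))$ is within $\zeta n$ of $n(1-q)H(p)$. This gives the second condition. For small $\theta>0$, the ball of radius $2\theta n$ about $x_T(i)$ has probability at most $2^{\zeta n/2}p^T(x_T(i))$. The third condition then fails with probability at most $2^{-\zeta n/2}$.

We fix a codebook for which a uniform index is good except with exponentially small probability. We write $\omega_i=\mathcal N_q^{\otimes n}(\phi_{x(i)})$. These states are separable.

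**2) Hiding a seed.**

**Proposition 3.** *There is $c>0$ such that, for large $n$ and $\ell=\lfloor cn\rfloor$, some codebook as above and some $g:[J]\to\{0,1\}^\ell$ satisfy*
$$\|\tau_s-\bar\tau\|_{\rm LOCC}\le2^{-cn}\ \text{ for every }s,\qquad\tau_s=\frac{2^\ell}J\sum_{i:g(i)=s}\omega_i,\quad\bar\tau=\frac1J\sum_i\omega_i.$$

*Proof.* Take $p$ uniform and $g$ uniformly random. Then
$$\tau_s-\bar\tau=\sum_{v\ne0}(-1)^{v\cdot s}G_v,\qquad G_v=\frac1J\sum_i(-1)^{v\cdot g(i)}\omega_i.\tag{3}$$
For each $v\ne0$, the signs in $G_v$ are independent and uniform.

Expand $G_v$ over $T$. The pairs that are not good contribute an exponentially small trace norm. For fixed $T$, the good indices have distinct restrictions $x_T(i)$ and equal weights of at most $2^{3\zeta n}d^{-|T|}$. Omitting terms from a sum with independent signs does not increase its expected norm. By Proposition 2, the good indices therefore contribute at most $2^{3\zeta n-c_2(1-q-\zeta)n}$ in expectation.

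For small $\zeta$ we obtain $\mathbb E\|G_v\|_{\rm LOCC}\le2^{-2cn}$ with some $c>0$. Now choose $g$ with $\sum_{v\ne0}\|G_v\|_{\rm LOCC}\le2^{-cn}$. ∎

**3) The code.** Fix $p$ of full support and $0<R<h(p)$. Alice uses a codebook for $p$ on $n$ positions. On $n'=\lceil\zeta n\rceil$ further positions she uses the code of Proposition 3, so that $\ell=\lfloor cn'\rfloor$. Put $k=\lfloor(1-q-\zeta)nR\rfloor$. For small $\zeta$ we have $\ell<k\le\log J$.

We use the standard existence of extractors [15, Theorem 6.14]. If $\ell\ge\log\log J+2\log(1/\epsilon)+C$, there is a map
$$\operatorname{Ext}:[J]\times\{0,1\}^\ell\to\{0,1\}^{k-\ell}$$
whose output is $\epsilon$-close to uniform whenever its first argument has min-entropy at least $k$ and its second is independent and uniform. We can take $\epsilon$ exponentially small in $n$.

Let $I,I'$ be independent uniform indices for the two blocks. Put $S=g(I')$ and $W=\operatorname{Ext}(I,S)$. To send $w$, Alice samples $(I,I')$ conditionally on $W=w$ and transmits the two words. Values of probability zero receive arbitrary words. We first analyze the code with this law of $W$.

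**4) Correctness.** The joint receiver measures every output in the product basis and, in each block, selects the word nearest to the outcome. For good pairs this recovers $I$ and $I'$, and hence $W$. It still does so if a sufficiently small constant fraction of the outcomes in each block is altered.

**5) Security.** Let $Y$ be the outcome of any LOCC measurement. Given $(I,T)$, the first block is in a product state. By Proposition 3, the law of $(I,T,S,Y)$ is therefore exponentially close to its law in an ideal experiment. In that experiment the second block is in the state $\bar\tau$, and $S$ is uniform and independent of everything else. Since $\bar\tau$ is separable, $Y$ is then the outcome of an LOCC measurement on the first block alone.

In the ideal experiment, list the indices whose probability given $(T,Y)$ exceeds $2^{-k}$. There are fewer than $2^k$ of them. For fixed $T$, the good words are distinct on $T$, and their weights are dominated by $2^{3\zeta n}p^T$. Proposition 1 gives
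$$\Pr[(I,T)\text{ is good and }I\text{ is listed}]\le2^{3\zeta n-c_1(1-q-\zeta)n}.$$
The constant $c_1$ does not depend on $\zeta$, so this is exponentially small for small $\zeta$. Thus, on average over $(T,Y)$, the conditional law of $I$ is exponentially close to one of min-entropy at least $k$. The extractor makes $W$ exponentially close to uniform and independent of $Y$.

The same conclusion follows in the real experiment. In particular, replacing the law of $W$ by the uniform law changes both errors by exponentially small amounts. Definition 1 therefore holds with exponentially small $\delta$ and $\varepsilon$, and with the single reference state $\sigma=\frac1J\sum_i\omega_i\otimes\bar\tau$.

The rate $(k-\ell)/(n+n')$ tends to $(1-q)R$ as $n\to\infty$ and then $\zeta\to0$. Continuity of $h$ completes the proof. ∎

### B. Proof of Theorem 2

Use the code above at a rate exceeding $R$, with total length $m=n+n'$. Suppose that $\|(\mathcal N'-\mathcal N_q)(\phi_x)\|_1\le\xi$ for all $x$.

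The decoder's outcomes for the two channels can be coupled to differ with probability at most $\xi$ at each position, independently given the words. Correctness therefore persists for small $\xi$.

For security, define the linear map
$$\mathcal E(Z)=Z+\frac1{1-q}\sum_x\operatorname{Tr}(\phi_xZ)\,(\mathcal N'-\mathcal N_q)(\phi_x).$$
It satisfies $\mathcal E(\mathcal N_q(\phi_x))=\mathcal N'(\phi_x)$.

The maps $Z\mapsto\operatorname{Tr}[(P\otimes P')Z]\,\rho\otimes\rho'$, with local effects $P,P'$ and local states $\rho,\rho'$, span the Hermiticity-preserving maps. Each is one branch of an LOCC instrument. Hence $\mathcal E^{\otimes m}$ is a real combination of such branches whose coefficients have absolute sum at most $(1+C\xi)^m$. With the reference state $\mathcal E^{\otimes m}(\sigma)$, the security error is at most $(1+C\xi)^m\varepsilon$. This tends to zero for small $\xi$. ∎

## VI. Product bases that hide almost everything

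**Theorem 3.** *For infinitely many $d$ there is a product basis with $d_B=d_C=\sqrt d$ whose uniform ensemble has LOCC-accessible information $O(\log\log d)$. For this basis,*
$$\kappa(\mathcal N_0)\ge\log d-O(\log\log d),\qquad\kappa_{\rm sep}(\mathcal N_0)=0.$$

*Proof.* For large $m$ there are $m^4$ orthonormal bases $\{\psi_{s,z}\}_z$ of $m$ qubits such that every state has measurement entropy at least $m-O(\log m)$ on average over $s$ [4], [16]. Take $m$ a power of two and put $\ell=4\log m$.

Apply Proposition 2 and (3) to the set of all domino strings of a suitable length $n=O(\log m)$, without erasure. This gives $g:\mathcal X^n\to\{0,1\}^\ell$ with $\|\tau_s-\pi\|_{\rm LOCC}\le m^{-4}$ for every $s$.

Give each receiver $m$ further qubits. The projectors
$$\phi_x\otimes\psi_{g(x),z}\otimes\psi_{g(x),z'}$$
form a product basis with $\log d=2m+O(\log m)$.

Take $(X,Z,Z')$ uniform, put $S=g(X)$, and let $Y$ be an LOCC outcome. Replacing each $\tau_s$ by $\pi$ changes the law of $(S,Z,Z',Y)$ by at most $m^{-4}$. After this replacement, $Y$ comes from an LOCC measurement of the added qubits, with some posterior $(a,b)$. Given $Y$, the variable $S$ is uniform, and $Z,Z'$ are distributed as the results of measuring $a,b$ in basis $S$. Hence
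$$H(ZZ'|SY)\ge2m-O(\log m).$$
By continuity of conditional entropy, undoing the replacement costs $O(1)$. So $h\ge2m-O(\log m)$ at the uniform prior, and Theorem 1 applies. ∎

## VII. Discussion

The upper bound of [5] is exact for every product-basis channel. On the same channels, every lower bound that passes through separable measurements is zero, while the true capacity can be $(1-o(1))\log d$.

The exact formula concerns the average security criterion of [5]. Proposition 3 also gives a positive rate with security for each individual message, but we have not determined the best such rate. The quantity $h^*$ involves one copy but arbitrarily many rounds, and we do not evaluate it for the domino basis. Our codes are random, and Theorem 2 gives no explicit noise threshold. Incomplete product sets, strong noise other than joint erasure, and more than two receivers remain open.

## Appendix A: List decoding by LOCC

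Fix POVMs $\{M_u\}$ on $B$ and $\{M'_v\}$ on $C$ whose elements are bases of the Hermitian operators. Their dual bases $\{\Theta_u\}$ and $\{\Theta'_v\}$ have unit trace and satisfy $Z=\sum_u\operatorname{Tr}(ZM_u)\Theta_u$, and likewise on $C$.

A *test state* is the normalization of $M_U\otimes M'_V$, where $(U,V)$ has the product law $\operatorname{Tr}(M_u)\operatorname{Tr}(M'_v)/d$. Its average is $\pi$.

**Lemma 1.** *Let $\{L_z\}$ be a bounded family of Hermitian operators on $BC$. Let $\Lambda_*$ be the infimum of $\mathbb E\operatorname{Tr}[L_z(a\otimes b)]$ over single-copy LOCC protocols with output $z$. For every $\delta>0$ there is $c>0$ with the following property. Any LOCC protocol on $m\ge3$ independent test states, with outputs $z_1,\dots,z_m$, satisfies*
$$\Pr\Big[\sum_j\Lambda_j\le m(\Lambda_*-\delta)\Big]\le2^{-cm},\qquad\Lambda_j=\operatorname{Tr}[L_{z_j}(\Theta_{U_j}\otimes\Theta'_{V_j})].$$

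*Proof.* We condition as in [13], [14] and then round the result to a quantum protocol.

Let $P$ be the law of $U^m,V^m$ and the transcript $Y_1,\dots,Y_r$, with the parties speaking alternately. Let $Q$ be $P$ conditioned on the displayed event, whose probability is then $e^{-D(Q\|P)}$. Put $k=\lfloor m/3\rfloor$ and $\xi^2=D(Q\|P)/k$. It suffices to bound $\xi$ from below by a positive constant.

Choose the sizes of three sets $E,F,G$ independently and uniformly from $\{0,\dots,k-1\}$. Then choose disjoint $E,F,G,\{j\}\subset[m]$ uniformly. Let $\mathcal F_t$ consist of these choices together with $U_{E\cup F}$, $V_{E\cup G}$ and $Y_{\le t}$. Expectations in this proof are under $Q$.

Fix $F,G$, order the other coordinates at random, and let $E$ be an initial segment with $j$ next. Summing over $|E|$ by the chain rule gives, for each $t$,
$$\mathbb E\,D\big(Q_{U_jV_j|\mathcal F_t}\,\|\,P_{U_jV_j|\mathcal F_t}\big)\le\xi^2.\tag{4}$$
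We also have, in nats,
$$\sum_{t:\text{ Charlie speaks}}I_Q(Y_t;U_j|\mathcal F_{t-1})\le\xi^2.\tag{5}$$
To see this, fix $E,G$ and sum over $|F|$ in the same way. The result is
$$\sum_{t:\text{ Charlie speaks}}I_Q(Y_t;U_{F^*}|U_E,V_{E\cup G},Y_{<t}),\qquad|F^*|=k.$$
Under $P$, the strings $U^m,V^m$ are independent given any transcript. So the corresponding conditional law of Charlie's message does not depend on $U_{F^*}$. Each term is therefore at most the relative entropy between $Q$ and $P$ for $Y_t$ given $(U_{E\cup F^*},V_{E\cup G},Y_{<t})$. These sum to at most $D(Q\|P)$. The mirror image of (5) holds too.

Define the martingale $a_t=\mathbb E[\Theta_{U_j}|\mathcal F_t]$, and define $b_t$ likewise. Under $P$, the law of $(U_j,V_j)$ given $\mathcal F_r$ is $\operatorname{Tr}(a^*M_u)\operatorname{Tr}(b^*M'_v)$ for some states $a^*,b^*$. By (4) and Pinsker's inequality,
$$\mathbb E\|a_0-\pi\|_2+\mathbb E\|a_r-a^*\|_2\le C\xi,\qquad\mathbb E\operatorname{Tr}[L_{z_j}(a^*\otimes b^*)]\le\Lambda_*-\delta+C\xi.\tag{6}$$

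Let $\hat a_t$ be $\pi$ plus the increments of $a$ at Bob's steps up to time $t$. Define $\hat b_t$ from Charlie's steps. By (5), Pinsker's inequality and orthogonality of martingale increments, the sum of the omitted increments has mean square norm at most $C\xi^2$. Thus $\mathbb E\|\hat a_r-a^*\|_2\le C\xi$, and similarly for $\hat b_r$.

The pair $(\hat a_t,\hat b_t)$ is a martingale of unit-trace operators that moves one component at a time. It remains to make it positive, which we do by splitting steps as in [8], [9]. Fix $\eta>0$ and reveal each message bit by bit, so that every step moves to one of the ends of a segment. If a step starts in the convex set $\{a\ge-\eta I\}$ and its segment leaves that set, first move to the ends of the part inside the set. This preserves the law of the original nodes, because the probabilities of two endpoints are fixed by their mean. Treat Charlie's steps in the same way.

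Stop, with an arbitrary output, when either component has least eigenvalue $-\eta$. The operator norm of the negative part is convex and vanishes on states. By Doob's inequality, stopping has probability at most $C\xi/\eta$. If no stop occurs, output $z_j$.

Now apply $a\mapsto(a+\eta I)/(1+\eta d_B)$, and its analogue on $C$. This gives a martingale of states, and hence a single-copy LOCC protocol in which $\mathcal F_0$ is shared randomness. By (6),
$$\Lambda_*\le\Lambda_*-\delta+C(\xi+\eta+\xi/\eta).$$
Taking $\eta=\delta/(2C)$ bounds $\xi$ from below. ∎

*Proof of Proposition 1.* Choose $\theta>0$ so small that $p'=(p-\theta/d)/(1-\theta)$ is a distribution and
$$R':=\frac{R-\log(1-\theta)}{1-\theta}<h(p').$$
Generate $X^n$ as follows. Put each position in a set $\Sigma$ with probability $\theta$. Draw $X_j$ uniformly on $\Sigma$ and from $p'$ elsewhere.

Now replace the states on $\Sigma$ by test states. The joint law of $\Sigma$, $X_{\Sigma^c}$ and the transcript $Y$ is unchanged. It suffices to bound the probability of the event $\Omega$ that some list element agrees with $X_{\Sigma^c}$. We may assume that the list is never empty.

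Let $\tilde X^n$ be a uniform list element with each letter independently replaced by a uniform one with probability $\theta$. Let $\hat p_j$ be the law of $\tilde X_j$ given that $\tilde X_i=X_i$ for all $i<j$ outside $\Sigma$. Then $\hat p_j\ge\theta/d$. On $\Omega$,
$$\prod_{j\notin\Sigma}\hat p_j(X_j)\ge2^{-nR}(1-\theta)^n=2^{-n(1-\theta)R'}.\tag{7}$$

For distributions $\hat p\ge\theta/d$, put $L_{\hat p}=-d\sum_xp'(x)\log\hat p(x)\,\phi_x$. The single-copy cost in Lemma 1 is then $\mathbb E[-\log\hat p(X)]$ for $X\sim p'$. Hence $\Lambda_*\ge h(p')$.

Set $Z_j=\Lambda_j/\theta$ for $j\in\Sigma$, with output $\hat p_j$. Set $Z_j=\log\hat p_j(X_j)/(1-\theta)$ otherwise. Condition on $Y$ and on the labels before $j$. For some operator $A\ge0$, the label at $j$ then has probabilities
$$\theta\operatorname{Tr}[A(M_u\otimes M'_v)]/d\quad\text{and}\quad(1-\theta)p'(x)\operatorname{Tr}(A\phi_x).$$
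The two cases contribute $\operatorname{Tr}(AL_{\hat p_j})/d$ and its negative to the conditional mean of $Z_j$. So the $Z_j$ are bounded martingale differences.

By Azuma's inequality, $\sum_jZ_j\le\delta n$ and $|\Sigma|\ge(1-\delta)\theta n$, except with exponentially small probability. For small $\delta$, these bounds and (7) imply
$$\sum_{j\in\Sigma}\Lambda_j\le\theta n(R'+\delta)\le|\Sigma|(\Lambda_*-\delta).$$
Given $(\Sigma,X_{\Sigma^c})$, the states outside $\Sigma$ can be prepared locally, and each $\hat p_j$ is a function of $Y$. Lemma 1 shows that the last event has exponentially small probability. ∎

## Appendix B: Concentration inequalities

From now on $x$ ranges over $\mathcal X^n$, and $n$ is large. Put $s_x=\operatorname{Tr}(a\alpha_x)$ and $t_x=\operatorname{Tr}(b\beta_x)$. Under the uniform prior, $s_xt_x$ is the probability of $x$ given a transcript with posterior $(a,b)$. A *row* is the set of all $x$ with a given $\alpha_x$, and a *column* is defined by $\beta_x$. A row and a column share at most one point.

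By Proposition 1, LOCC guesses a uniform $x$ with probability at most $\gamma=2^{-c_1n}$. Consequently the final posterior of every protocol satisfies
$$\mathbb E\sum_xs_x^2t_x^2\le\mathbb E\sum_xs_x^2\,[\operatorname{Tr}(\sqrt b\,\beta_x)]^2\le\gamma.\tag{8}$$
The first inequality uses $b\le\sqrt b$. For the second, (2) lets Charlie continue with the splitting $b=\sum_xs_x\sqrt b\,\beta_x\sqrt b$ and announce $x$. The middle expression is his success probability.

Put $\lambda=2^{-\delta n}$. Let $N_0$ be the largest number of rows on which $s_x>\lambda$, over all states $a$. We claim that $N_0$ grows with an arbitrarily small exponent when $\delta$ is small.

Let $\varrho\in(0,1)$ bound the overlaps of Bob's distinct single-copy vectors. Take $w=O(\delta n)$ with $\varrho^w\le\lambda/2$. If $k$ of the rows differ pairwise in at least $w$ tensor factors, their Gram matrix gives $k\lambda<1+k\lambda/2$, so $k<2/\lambda$. The Hamming balls around a maximal such family cover all the rows. Thus $N_0\le(2/\lambda)\binom nw d^w$, which proves the claim. Enlarge $N_0$ so that it also serves for columns.

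We now fix $\delta\in(0,1)$ so small that
$$L=\lceil\lambda^{-3}\rceil,\qquad N=LN_0,\qquad\nu=N^{-4}\qquad\text{satisfy}\qquad\gamma\le N^{-8}.$$

We use three standard facts about independent uniform signs $f(x)$.

- **Concentration** [17, Theorem 4.7]. If $\mathcal T_1,\dots,\mathcal T_M$ are sets of vectors of squared length at most $\nu$, then
$$\mathbb E\max_i\sup_{w\in\mathcal T_i}|\langle f,w\rangle|\le\max_i\mathbb E\sup_{w\in\mathcal T_i}|\langle f,w\rangle|+C\sqrt{\nu\ln2M}.\tag{9}$$
- **Decoupling** [18]. In any normed space, $\mathbb E\|\sum_{x\ne x'}f(x)f(x')v_{xx'}\|\le C\,\mathbb E\|\sum_{x\ne x'}f(x)f'(x')v_{xx'}\|$, where $f'$ is an independent copy of $f$.
- **Matrix Khintchine inequality** [19]. Hermitian $r\times r$ matrices satisfy $\mathbb E\|\sum_xf(x)H_x\|_\infty\le(2\ln(2r)\|\sum_xH_x^2\|_\infty)^{1/2}$.

**Lemma 2.** *Let $\Delta_1(f)$ be the supremum of $|\sum_{x\in S}f(x)s_xt_x|$ under the following conditions. The states $a,b$ are pure and $\sum_xs_x^2t_x^2\le\nu$. The set $S$ is the complement of at most $N$ rows and $N$ columns, and $s_x,t_x\le\lambda$ on $S$. Then $\mathbb E\Delta_1\le Cn^{3/2}\sqrt\lambda$.*

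*Proof.* We use the chaining method of Rudelson [20]. Fix $S$ and ignore the condition involving $\nu$. Put $\|u\|_*=\max_x|\langle\alpha_x|u\rangle|$. For unit vectors $u,u'$ with overlaps $s_x,s'_x$,
$$\sum_{x\in S}(s_x-s'_x)^2t_x^2\le\lambda\|u-u'\|_*^2\sum_x2(s_x+s'_x)t_x=4\lambda\|u-u'\|_*^2.$$
The same estimate holds on Charlie's side.

A standard Gaussian vector has expected norm $\|\cdot\|_*$ of order at most $\sqrt n$. The dual Sudakov inequality [17, Section 3.3] therefore bounds the logarithm of the $\epsilon$-covering number of the unit sphere by $Cn/\epsilon^2$. Volume comparison bounds it by $2d^n\ln(3/\epsilon)$. Dudley's entropy integral [17, Chapter 11] now bounds the expected supremum by
$$C\sqrt\lambda\Big(1+\int_0^{d^{-n}}\!\sqrt{d^n\ln(3/\epsilon)}\,\mathrm d\epsilon+\int_{d^{-n}}^2\frac{\sqrt n}\epsilon\,\mathrm d\epsilon\Big)\le Cn^{3/2}\sqrt\lambda.$$
There are at most $e^{CNn}$ choices of $S$, so (9) completes the proof. ∎

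Consider kernels $k(x,x')\in[0,1]$ that depend only on the rows of $x,x'$ and vanish unless both lie in some collection of $N$ rows. Put $r_x=\|\sum_{x'}k(x,x')\beta_{x'}\|_\infty$. Call $(k,b)$ *admissible* if
$$\sum_xr_x^2\beta_x\le17\lambda I,\qquad\sum_xr_x^2t_x^2\le\nu.$$

**Lemma 3.** *Let $\Delta_2(f)$ be the supremum over admissible pairs of*
$$\Big|\sum_{x\ne x'}f(x)f(x')\,k(x,x')\,|\langle\beta_x|\sqrt b|\beta_{x'}\rangle|^2\Big|.\tag{10}$$
*Then $\mathbb E\Delta_2\le C\sqrt{n\lambda}$.*

*Proof.* Round $k$ down to multiples of $d^{-2n}$. This preserves admissibility. Since $\sum_x\beta_x=d_B^nI$, it changes (10) by at most $d_C^{-2n}\le\lambda$. There are at most $e^{CN^2n}$ rounded kernels.

Decouple and fix $f'$. The coefficient of $f(x)$ has modulus at most $r_xt_x$, so (9) applies. For a fixed kernel, the decoupled sum is the expectation value of
$$\sum_xf(x)\,\beta_x\otimes H_x,\qquad H_x=\sum_{x'\ne x}f'(x')k(x,x')\beta_{x'}^{\mathsf T},$$
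in the unit vector $\sum_i\sqrt b\,|i\rangle\otimes|i\rangle$. Since $\|H_x\|_\infty\le r_x$, the matrix Khintchine inequality bounds the expected norm of this operator by $C\sqrt{n\lambda}$. The additional term in (9) is at most $C\sqrt{\nu N^2n}\le C\sqrt{n\lambda}$. ∎

## Appendix C: From product vectors to interactive measurements

Lemma 2 controls the labels whose overlaps are small on both sides. A final posterior may, however, concentrate on one row and be adapted to $f$ within it. We therefore examine each row at the time when it first becomes likely. Write
$$F_S=\sum_{x\in S}f(x)\phi_x,\qquad G_S(a,b)=\big\|\sqrt{a\otimes b}\,F_S\sqrt{a\otimes b}\big\|_1.$$

**Lemma 4.** *Fix $f$ and an LOCC protocol with transcript $Y$ and final posterior $(a,b)$. Let $a'$ be a finitely valued random state with $\mathbb E[a'|Y]=a$, and with overlaps $s'_x$. Let $S$ be a random union of rows on which $s'_x>\lambda$ and $s_x\le16\lambda$. Then*
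$$\mathbb E\,G_S(a',b)^2\le\Delta_2(f)+3\lambda.$$

*Proof.* Bob can split $a$ into $a'$ on his own, so (8) holds for $(a',b)$. For a state $\sigma$, Hölder's inequality gives $\|\sqrt\sigma F\sqrt\sigma\|_1^2\le\operatorname{Tr}(\sqrt\sigma F\sqrt\sigma F)$. Hence
$$G_S(a',b)^2\le\sum_{x,x'\in S}f(x)f(x')\,|\langle\alpha_x|\sqrt{a'}|\alpha_{x'}\rangle|^2\,|\langle\beta_x|\sqrt b|\beta_{x'}\rangle|^2.$$
On $S$ we have $\langle\alpha_x|\sqrt{a'}|\alpha_x\rangle^2\le s'_x\le(s'_x)^2/\lambda$. By (8), the diagonal terms have expectation at most $\gamma/\lambda\le\lambda$.

For the other terms, draw $L$ copies $(a^{(i)},S^{(i)})$ of $(a',S)$, independently given $Y$. Put
$$k(x,x')=\frac1L\sum_i\mathbf 1[x,x'\in S^{(i)}]\,|\langle\alpha_x|\sqrt{a^{(i)}}|\alpha_{x'}\rangle|^2,\qquad\bar r_x=\frac1L\sum_i\mathbf 1[x\in S^{(i)}]\,s^{(i)}_x.$$
The off-diagonal terms have the same expectation as the sum inside (10). The kernel involves at most $LN_0=N$ rows. By (2), $r_x\le\bar r_x$ and $\sum_x\bar r_x\beta_x\le I$. In particular, (10) is always at most $\sum_x\bar r_xt_x\le1$.

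Given $Y$, each $\bar r_x$ has mean at most $16\lambda$. By Hoeffding's inequality, all of them are at most $17\lambda$ except with probability $d^ne^{-2/\lambda}\le\lambda$. This gives the first admissibility condition.

Convexity and (8) give $\mathbb E\sum_x\bar r_x^2t_x^2\le\gamma$. So the second condition fails with probability at most $\gamma/\nu\le\lambda$. The off-diagonal terms therefore have expectation at most $\Delta_2+2\lambda$. ∎

*Proof of Proposition 2.* Fix $f$ and a protocol whose final posterior $(a,b)$ is pure. Let $z=\pm1$ be any function of the transcript. By (1), we must bound
$$\mathbb E\Big[z\sum_xf(x)s_xt_x\Big].\tag{11}$$

*Checkpoints.* Put $\eta=\lambda^{1/16}$ and $K=\lceil\eta^{-3}\rceil$. Checkpoint $0$ is the start. The next checkpoint occurs as soon as either component is more than $\eta$ away, in trace norm, from its value at the last checkpoint, or when the protocol ends. Let $(a_k,b_k)$ be the posterior at checkpoint $k$, held constant after the end. Only one party moves in each step, so
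$$\min\{\|a_k-a_{k-1}\|_1,\ \|b_k-b_{k-1}\|_1\}\le\eta.\tag{12}$$

Let $D_k=D(a_k\|a_{k-1})+D(b_k\|b_{k-1})$. By the martingale property, $\mathbb ED_k$ is the expected decrease in entropy, so
$$\sum_k\mathbb ED_k\le n\ln d.\tag{13}$$
Every checkpoint before the end has $D_k\ge\eta^2/2$ by Pinsker's inequality. The protocol therefore continues past checkpoint $K$ with probability at most $Cn\eta$.

*Splitting the labels.* Write $s_x^k=\operatorname{Tr}(a_k\alpha_x)$. Since $h^*>0$ forces $d_B,d_C\ge2$, we have $s_x^0\le\lambda$. For $1\le k\le K$, let $S_k$ contain the $x$ whose overlap $s^k_x$ exceeds $\lambda$ for the first time at checkpoint $k$. Let $S=\bigcup_kS_k$, and define $S'$ in the same way for Charlie. Then $S$ has at most $N$ rows and $S'$ has at most $N$ columns. Insert into (11) the identity
$$1=\mathbf 1_S+\mathbf 1_{S'}-\mathbf 1_{S\cap S'}+\mathbf 1_{(S\cup S')^c}.$$

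The set $S\cap S'$ is a list of at most $N^2$ labels produced by LOCC. Its contribution has modulus at most $N^2\gamma\le\lambda$.

For the last term, Lemma 2 applies whenever the protocol has ended by checkpoint $K$ and $\sum_xs_x^2t_x^2\le\nu$. By (8), this term contributes at most $\Delta_1+Cn\eta+\lambda$.

It remains to treat $S$, since $S'$ is symmetric. Given checkpoint $k$, the conditional expectation of $z\,a\otimes b$ lies between $-a_k\otimes b_k$ and $a_k\otimes b_k$. So $S_k$ contributes at most $\mathbb E\,G_{S_k}(a_k,b_k)$. Split $S_k$ into $S_k^-$, where $s_x^k\le16\lambda$, and the remainder $S_k^+$.

Apply Lemma 4 at checkpoint $k$ with $a'=a_k$, and again at checkpoint $k-1$ with $a'=a_k$. This gives
$$\mathbb E\,G_{S_k^-}(a_k,b_k)\le\sqrt{\Delta_2+3\lambda},\qquad\mathbb E\,G_{S_k^+}(a_k,b_{k-1})\le\sqrt{\Delta_2+3\lambda}.\tag{14}$$

*Replacing $b_{k-1}$ by $b_k$.* Let $\Xi$ be the positive part of $a_k-8a_{k-1}$. Put $\mu=\operatorname{Tr}\Xi$ and $y=\|\sqrt{b_k}-\sqrt{b_{k-1}}\|_2$.

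On $S_k^+$ we have $\operatorname{Tr}(\Xi\alpha_x)\ge s_x^k-8s_x^{k-1}\ge s_x^k/2$. By (2), $\sum_{x\in S_k^+}s_x^k\beta_x\le2\mu I$. The triangle and Cauchy–Schwarz inequalities then give
$$\begin{aligned}
&G_{S_k^+}(a_k,b_k)-G_{S_k^+}(a_k,b_{k-1})\\
&\quad\le\sum_{x\in S_k^+}s_x^k\,\big\|(\sqrt{b_k}-\sqrt{b_{k-1}})|\beta_x\rangle\big\|\,\Big(\big\|\sqrt{b_k}|\beta_x\rangle\big\|+\big\|\sqrt{b_{k-1}}|\beta_x\rangle\big\|\Big)\le4\mu y.
\end{aligned}$$

Let $P$ and $Q$ be the weights of $a_k$ and $a_{k-1}$ on the support of $\Xi$. Then $\mu=P-8Q\le\|a_k-a_{k-1}\|_1$. Data processing gives
$$D(a_k\|a_{k-1})\ge P\ln(P/Q)-P+Q\ge(\ln8-1)P\ge\mu.$$
On Charlie's side, $y^2\le\|b_k-b_{k-1}\|_1$ by the Powers–Størmer inequality. Also
$$y^2\le-2\ln\operatorname{Tr}\big(\sqrt{b_k}\sqrt{b_{k-1}}\big)\le D(b_k\|b_{k-1}).$$
By (12), $\min\{\mu,y^2\}\le\eta$. It follows that $\mu y\le\sqrt\eta\,(\mu+y^2)\le\sqrt\eta\,D_k$. By (13), all the replacements together cost at most $Cn\sqrt\eta$ in expectation.

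*Conclusion.* Let $\Delta_2'$ be $\Delta_2$ with the parties exchanged. Combining the estimates with (14), we bound (11), for every protocol, by
$$\Delta_1+2K\sqrt{\Delta_2+3\lambda}+2K\sqrt{\Delta_2'+3\lambda}+Cn\sqrt\eta.$$
Since $K\le2\lambda^{-3/16}$, Lemmas 2 and 3 bound its expectation over $f$ by $Cn^{3/2}\lambda^{1/32}$. This is exponentially small in $n$. ∎

## References

[1] B. M. Terhal, D. P. DiVincenzo and D. W. Leung, "Hiding bits in Bell states," *Phys. Rev. Lett.* 86, 5807 (2001).

[2] D. P. DiVincenzo, D. W. Leung and B. M. Terhal, "Quantum data hiding," *IEEE Trans. Inf. Theory* 48, 580 (2002).

[3] T. Eggeling and R. F. Werner, "Hiding classical data in multipartite quantum states," *Phys. Rev. Lett.* 89, 097905 (2002).

[4] P. Hayden, D. Leung, P. W. Shor and A. Winter, "Randomizing quantum states: constructions and applications," *Commun. Math. Phys.* 250, 371 (2004).

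[5] C. Lupo, M. M. Wilde and S. Lloyd, "Quantum data hiding in the presence of noise," *IEEE Trans. Inf. Theory* 62, 3745 (2016); arXiv:1507.06038.

[6] D. Ha and J. S. Kim, "Quantum data-hiding scheme using orthogonal separable states," arXiv:2502.18656.

[7] F. A. Mele and L. Lami, "Optimising quantum data hiding," arXiv:2510.03538.

[8] C. H. Bennett *et al.*, "Quantum nonlocality without entanglement," *Phys. Rev. A* 59, 1070 (1999).

[9] M. Kleinmann, H. Kampermann and D. Bruß, "Asymptotically perfect discrimination in the LOCC paradigm," *Phys. Rev. A* 84, 042326 (2011); arXiv:1105.5132.

[10] A. M. Childs, D. Leung, L. Mančinska and M. Ozols, "A framework for bounding nonlocality of state discrimination," *Commun. Math. Phys.* 323, 1121 (2013).

[11] A. Winter, "Weak locking capacity of quantum channels can be much larger than private capacity," *J. Cryptology* 30, 1 (2017); arXiv:1403.6361.

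[12] B. Chor and O. Goldreich, "Unbiased bits from sources of weak randomness and probabilistic communication complexity," *SIAM J. Comput.* 17, 230 (1988).

[13] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.* 27, 763 (1998).

[14] M. Braverman, A. Rao, O. Weinstein and A. Yehudayoff, "Direct products in communication complexity," *Proc. FOCS* (2013).

[15] S. P. Vadhan, "Pseudorandomness," *Found. Trends Theor. Comput. Sci.* 7, 1 (2012).

[16] O. Fawzi, P. Hayden and P. Sen, "From low-distortion norm embeddings to explicit uncertainty relations and efficient information locking," *J. ACM* 60, 44 (2013).

[17] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer (1991).

[18] V. H. de la Peña and E. Giné, *Decoupling: From Dependence to Independence*, Springer (1999), Chapter 3.

[19] J. A. Tropp, "An introduction to matrix concentration inequalities," *Found. Trends Mach. Learn.* 8, 1 (2015), Theorem 4.1.1.

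[20] M. Rudelson, "Random vectors in the isotropic position," *J. Funct. Anal.* 164, 60 (1999).
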